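# IDENTIFICATION OF LATENT STRUCTURES BEYOND THE SQUARE-ROOT BOUND WHEN A FEW MEASUREMENTS ARE RANDOM

Claude

*Autonomous unpublished manuscript*

> We give a polynomial-time construction that recovers a mixture of $p$ product distributions from the $N$-cell table of $q$ discrete measurements, for supports of bounded size and large $q$. The joint spectral decomposition of Bonhomme, Jochmans and Robin [2014] needs $p=O(\sqrt N)$. Our construction reaches $p=N^{1-\varepsilon}$ for any fixed $\varepsilon>0$, with high probability. It requires a bounded number of measurements whose class probabilities are independent random draws with bounded densities and known, class-independent means. All other parameters are arbitrary, subject to a quantitative rank condition, a separation condition, and a lower bound on the mixing proportions. The first two conditions hold with high probability when any parameter value is independently perturbed by a fixed small amount. In that setting $(1+\varepsilon)\log_2p$ binary measurements suffice in place of $2\log_2p$, and a sample of polynomial size suffices for estimation.

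*Keywords and phrases:* latent structure, multiway array, smoothed analysis, whitening.

## 1. Introduction

How many measurements are needed to separate $p$ latent classes is an old question. Allman, Matias and Rhodes [2009] deduced from the theorem of Kruskal [1977] that $2\lceil\log_2p\rceil+1$ conditionally independent binary measurements generically suffice. For a contingency table with $N$ cells this allows about $\sqrt N$ classes. A parameter count allows nearly $N$. Generic uniqueness does extend that far (Massarenti and Mella [2024]), but the proof provides no efficient way to find the components.

Constructive results cover a much smaller range. Theorem 1 of Bonhomme, Jochmans and Robin [2014] obtains the components as the joint eigenvalues of whitened slabs, provided that two factor matrices have rank $p$. Following Bhargava, Schulman and Sivan [2026], Sivan [2026] gave a polynomial-time algorithm under Kruskal's condition and its generalization by Lovitz and Petrov [2023]. Johnston, Lovitz and Vijayaraghavan [2023] and Kothari, Moitra and Wein [2025] treat generic components. Bhaskara, Charikar, Moitra and Vijayaraghavan [2014] treat randomly perturbed components, and Kivva and Potechin [2020] treat fully random ones. All of these guarantees require $p=O(\sqrt N)$. Jha, Mazzali and Xu [2026] go further for fully random arrays of order three and four, at the price of superpolynomial time.

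In this paper we reach $p=N^{1-\varepsilon}$ in polynomial time when there are many measurements, each with few support points. We keep a strengthened form of one of the two rank conditions of Bonhomme, Jochmans and Robin [2014]. We replace the other by pairwise separation of the classes, which a small fraction of the measurements can provide. The only randomness that we need resides in a number of measurements that does not grow with $p$ or $q$. The rest of the model may be chosen adversarially. For perturbed binary models this nearly halves the number of measurements, and the exponent of $N$ cannot be raised above one.

Our approach retains the idea of whitening the array by means of its subarrays. Beyond the square-root bound no unfolding has rank $p$, so the whitening matrix cannot be read off a singular-value decomposition. We build it in a bounded number of rounds, each of which projects a low-rank second-moment matrix onto a convex cone.

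Several ingredients have precedents. Structured covariance fitting and adaptive filters are standard in array processing (Capon [1969]; Wipf and Rao [2007]; Stoica, Babu and Li [2011]). Improving a preconditioner in rounds is the device of Kamath, Li, Singhal and Ullman [2019]. Our use of random multipliers is in the spirit of Krahmer and Ward [2011], and local Taylor subspaces appear in Ekanadham, Tranchina and Simoncelli [2011].

The result has limits. It does not contain the earlier theorems, which allow $q=3$ and large supports. We have not been able to dispense with the random measurements. The constants, including the degree of the polynomial running time, are very large, and we make no claim of practicality.

## 2. Identification via iterated whitening

### 2.1. Terminology and general notation

We consider $q$-way arrays

$$\mathbb X=\sum_{j=1}^p\pi_j\bigotimes_{i=1}^q x_{ij}. \tag{2.1}$$

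The $\pi_j$ are positive and sum to one, and $x_{ij}$ is a probability vector of length $\kappa_i$, with $2\le\kappa_i\le\kappa$. Let $X_i\equiv(x_{i1},\dots,x_{ip})$ and $N\equiv\prod_i\kappa_i$. The bound $\kappa$ is fixed, so $e^{O(q)}$ and $N^{O(1)}$ mean the same thing. Summing out the directions outside an index set $\mathcal Q$ gives the subarray $\mathbb X(\mathcal Q)$, which has $N_{\mathcal Q}$ cells.

Arrays are treated as vectors where convenient. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma_{\min}(A)\equiv\min_{\|\lambda\|=1}\|A\lambda\|$, and $\preceq$ for the positive-semidefinite order. Running time counts operations on real numbers, with symmetric eigendecompositions charged a polynomial cost.

Let $b_{i1},\dots,b_{i,\kappa_i-1}$ be an orthonormal basis for the vectors in $\mathbb R^{\kappa_i}$ whose entries sum to zero. For probability vectors $x=(x_i)_{i\in\mathcal Q}$, consider the arrays obtained from $\bigotimes_{i\in\mathcal Q}x_i$ on replacing at most $h$ of the factors $x_i$ by some $b_{ik}$. Let $G_h(x)$ have these arrays as its columns. The *order* of a column is the number of replaced factors. For fixed $h$ there are $O(q^h)$ columns.

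Suppose that $\|x_i-x_i'\|\le\delta\le1$ for all $i$. Multiplying out $\bigotimes_i\{x_i'+(x_i-x_i')\}$ gives a vector $\lambda$ with

$$\Big\|\bigotimes_i x_i-G_h(x')\lambda\Big\|\le\sum_{k>h}\binom qk\delta^k. \tag{2.2}$$

The entry of $\lambda$ of order zero is $1$, and those of order one are $b_{ik}^\top(x_i-x_i')$. The right-hand side is at most $2^q\delta^{h+1}$. It is also at most $2(q\delta)^{h+1}$ when $q\delta\le1/2$.

### 2.2. The square-root bound

Bonhomme, Jochmans and Robin [2014, Section 2.4] handle (2.1) by sorting the measurements into three groups. The Khatri–Rao products of the $X_i$ in two of the groups must have rank $p$. Hence

$$2p^2\le N. \tag{2.3}$$

The condition of Lovitz and Petrov [2023, Theorem 11], which allows any grouping, is subject to the same bound. For $p\ge2$ it needs groups whose Khatri–Rao products have ranks $d_g\le p$ with $\sum_g(d_g-1)\ge2p-1$. By concavity of the logarithm, $N\ge\prod_gd_g\ge2p^2$.

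For fixed $q$ and growing supports there is evidence that $\sqrt N$ is a computational limit (Wein [2023]). Our setting differs because one component has only $O(\log N)$ parameters. A coarse grid over a single component therefore has polynomial size, although a grid over all $p$ components does not.

### 2.3. Identification

Fix constants $\tau\in(0,1]$, $C\ge1$ and $K\ge1$. Partition the measurements into a *core* $\mathcal C$, a set of *labels* $\mathcal L$, and a *random set* $\mathcal R$. Write $x_j\equiv(x_{ij})_{i\in\mathcal C}$ and

$$B_h(x)\equiv\big(G_h(x_1),\dots,G_h(x_p)\big).$$

The integers $r$ and $q_*$ below are defined in (2.4). They depend only on $\kappa$, $\tau$ and $C$.

**Assumption 1 (rank).** *$\sigma_{\min}(B_r(x))\ge e^{-Cq}$, and $\pi_j\ge e^{-Cq}$ for all $j$.*

With $r=0$ this would be a quantitative rank condition on the Khatri–Rao product of the core. We ask that a bounded number of derivatives be independent as well. This multiplies the number of columns by a power of $q$ only.

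**Assumption 2 (separation).** *$\sum_{i\in\mathcal L}\|x_{ij}-x_{ik}\|^2\ge\tau q$ whenever $j\ne k$.*

This takes the place of the second rank condition. It can hold when $N_{\mathcal L}$ is a small power of $p$.

**Assumption 3 (random measurements).** *$|\mathcal R|\ge q_*$. The vectors $x_{lj}$, for $l\in\mathcal R$ and $j\le p$, are random and independent. The first entry $x_{lj}(1)$ has a density bounded by $K$ and a known mean $\mu_l$ that does not depend on $j$. All other parameters are fixed.*

The construction uses the partition, the constants and the $\mu_l$. It does not use $p$. Set

$$\begin{gathered}\beta\equiv\frac{\tau}{1000\kappa},\qquad \theta\equiv e^{\beta q},\qquad C_1\equiv2C+\log\kappa,\qquad R\equiv\lceil4C_1/\beta\rceil,\qquad h\equiv R+11,\qquad r\equiv2h+1,\\ m\equiv\lceil3(2+\log\kappa)/\beta\rceil,\qquad s\equiv\lfloor2\log\kappa/\beta\rfloor+1,\qquad q_*\equiv s(R+1)m.\end{gathered}\tag{2.4}$$

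Note that $r\le c_1C$, where $c_1$ depends only on $\kappa$ and $\tau$.

*Cells.* Choose $\vartheta\in(0,1)$ with $(e\kappa/\vartheta)^\vartheta\le e^\beta$. Then choose $\rho>0$ with $2\rho^\vartheta\le e^{-\beta h}$ and $\kappa\rho^2\le\beta$. In each direction fix a finite set of probability vectors that comes within $\rho$ of every probability vector. A *grid point* is a choice of one such vector in each of the directions concerned. There are $e^{O(q)}$ grid points.

For a grid point $g$ let $T_g$ be the column space of $G_{\lfloor\vartheta q\rfloor}(g)$. Then $\dim T_g\le(e\kappa/\vartheta)^{\vartheta q}\le\theta$. By (2.2), every outer product of probability vectors lies within $\theta^{-h}$ of some $T_g$.

*Contractions.* Split $q_*$ of the random measurements into $s(R+1)$ groups of size $m$. For one such group, let $\xi_j\in\mathbb R^m$ have entries $(x_{lj}(1)-\mu_l)/\sqrt m$. Fix $i\in\mathcal C$ and put

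$$\mathbf x_j\equiv\bigotimes_{l\in\mathcal C\setminus\{i\}}x_{lj},\qquad y_j\equiv\bigotimes_{l\in\mathcal L}x_{lj}.$$

For a grid point $u$ on $\mathcal L$, let $\bar u$ be $\bigotimes_lu_l$ scaled to unit norm. Define

$$Y\equiv\sum_j\pi_j\,\mathbf x_j(\xi_j\otimes y_j)^\top,\qquad Z(u)\equiv\sum_j\pi_j(\bar u^\top y_j)\,\mathbf x_j(\xi_j\otimes x_{ij})^\top.$$

Both matrices are observable, because contracting direction $l$ with $(1,0,\dots,0)^\top-\mu_l\mathbf 1$ multiplies the $j$th term of (2.1) by $x_{lj}(1)-\mu_l$. They involve no random measurement outside the group.

The construction runs $s$ *stages* and keeps a list of estimated classes $\hat x_j=(\hat x_{ij})_{i\in\mathcal C}$, which is initially empty. A stage takes $R+1$ unused groups. It performs Steps 1–3 for each $i\in\mathcal C$, with the same groups in the same order, and then performs Step 4. In Steps 1–3, $G_h$ and $T_g$ refer to the directions $\mathcal C\setminus\{i\}$.

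*Step 1 (deflation).* Let $P$ be the projector onto the orthogonal complement of the columns of the $G_h(\hat x_j)$, for all listed classes $j$.

*Step 2 (whitening).* Start from $\Sigma_0\equiv\mathrm I$ and write $W_t\equiv\Sigma_t^{-1/2}P$. For $t=0,\dots,R-1$, form $Y$ from the next group. Let $\mathcal K_t$ be the convex cone generated by the matrices $ff^\top$ with $f\in\bigcup_gW_tT_g$. Let $M_t\in\mathcal K_t$ be within $\theta^{-10}$ of the point of $\mathcal K_t$ nearest to $W_tYY^\top W_t^\top$. Set

$$\Sigma_{t+1}\equiv\Sigma_t^{1/2}(M_t+\theta^{-1}\mathrm I)\Sigma_t^{1/2}.$$

*Step 3 (filtering).* Form $Y$ and the $Z(u)$ from the last group. For each $g$, take a basis of $W_RT_g$ that is orthonormal for the norm $(\|f\|^2+\|f^\top W_RY\|^2)^{1/2}$. For each basis vector $f$ and each $u$, arrange $f^\top W_RZ(u)$ as an $m\times\kappa_i$ matrix $z$. If $\|z\|\ge\theta^{-4}$ and $z\mathbf 1\neq0$, make a record. It consists of $u$, $i$, and the probability vector nearest to $z^\top z\mathbf 1/\|z\mathbf 1\|^2$.

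*Step 4 (matching).* Let $d(u,u')^2\equiv\sum_{l\in\mathcal L}\|u_l-u'_l\|^2$. Link two records when $d(u,u')\le\frac12\sqrt{\tau q}$. Each connected set of records that covers every $i\in\mathcal C$ adds one class to the list, with $\hat x_{ij}$ taken from one of its records for $i$.

**Lemma 1 (one stage).** *Let Assumptions 1–3 hold and let $q$ be large. Suppose that a stage starts with a list of estimates of distinct classes, all satisfying $\|\hat x_{ij}-x_{ij}\|\le\theta^{-2}$, and that $\ell$ classes are missing. With conditional probability at least $1-e^{-q}/s$, the list has the same property after the stage and at most $\ell\theta^{-1/2}$ classes are missing.*

After the last stage the estimates are made as accurate as desired.

*Step 5 (refinement).* Regress $\mathbb X(\mathcal C)$ on $B_h(\hat x)$. Let $\hat\pi_j$ and $\hat\lambda_{jik}$ be the coefficients of order zero and one for class $j$, and put

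$$\tilde x_{ij}\equiv\hat x_{ij}+\hat\pi_j^{-1}\sum_k\hat\lambda_{jik}b_{ik}.$$

Replace $\hat x_{ij}$ by the probability vector nearest to $\tilde x_{ij}$, and repeat. Finally, for $i\notin\mathcal C$, obtain $X_i$ by least squares from

$$\mathbb X(\mathcal C\cup\{i\})=B_0(x)\operatorname{diag}(\pi)X_i^\top, \tag{2.5}$$

with the estimates in place of $x$ and $\pi$.

**Theorem 1 (iterated whitening).** *There are constants $q_0$ and $c$, depending only on $\kappa,\tau,C,K$, with the following property. Let $q\ge q_0$ and let Assumptions 1–3 hold. Then, with probability at least $1-e^{-q}$ over the measurements in $\mathcal R$, the construction recovers $p$, $\pi$ and $X_1,\dots,X_q$ from $\mathbb X$, up to a common permutation of the classes. On this event it attains any accuracy $\zeta\in(0,1/2)$ in at most $N^c\log(1/\zeta)$ operations.*

The theorem exhibits one map from arrays to parameters that returns the true value. It does not assert that every such array has no other decomposition with $p$ terms. For generic parameters that further property is known when $p<\lfloor N/(\kappa D)\rfloor$, where $D\equiv1+\sum_i(\kappa_i-1)$; see Massarenti and Mella [2024, Theorem 1.7].

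### 2.4. Impact of $q$

We now show that Assumptions 1 and 2 are typical far beyond (2.3). Call the $x_{ij}$ *$K$-smoothed* if they are independent and each has a density of at most $K$ with respect to the uniform distribution on its simplex. The densities are unknown and may vary with both $i$ and $j$. This covers any parameter value perturbed by independent uniform noise of a fixed small size. In particular, the classes may be clustered or may lie near a curve.

**Proposition 1 (perturbed parameters).** *Let the $x_{ij}$ be $K$-smoothed and let $p\le N$. For large $q$, each of the following holds with probability at least $1-e^{-q}$.*

*(i) If $|\mathcal L|\ge\varepsilon'q$ for a fixed $\varepsilon'>0$, then Assumption 2 holds with a $\tau$ that depends only on $\kappa,K,\varepsilon'$.*

*(ii) If $r$ and $\alpha>0$ are fixed and $p\le N_{\mathcal C}/q^{r+1}$, then $\sigma_{\min}(B_r(x))\ge e^{-(C_0+\alpha r)q}$, where $C_0$ depends only on $\kappa$ and $K$.*

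It matters that $\alpha$ can be arbitrarily small, because Theorem 1 needs $r$ to be a large multiple of $C$.

**Theorem 2 (number of classes).** *Fix $\kappa$, $K$, $C$ and $\varepsilon\in(0,1)$. There are constants $q_*,q_0,c$ with the following property. Let $q\ge q_0$, let the mixing proportions be fixed with $\pi_j\ge e^{-Cq}$, and let*

$$p\le N^{1-\varepsilon}.$$

*Let the $x_{ij}$ be $K$-smoothed. Suppose that, for $q_*$ given measurements $l$, the mean of $x_{lj}(1)$ is known and does not depend on $j$. Then the conclusion of Theorem 1 holds with probability at least $1-3e^{-q}$.*

Counting parameters shows that generic identification requires $pD\le N$. The exponent in Theorem 2 is therefore the best possible, up to $\varepsilon$.

## 3. Estimation by iterated whitening

Let $\widehat{\mathbb X}$ be the table of frequencies in a random sample of size $n$ from $\mathbb X$. Let $\nu$ be the sum of the absolute entries of $\widehat{\mathbb X}-\mathbb X$, so that $\mathbb E\nu\le\sqrt{N/n}$. We apply the construction to $\widehat{\mathbb X}$, with $\lceil\log_2n\rceil+1$ regressions in Step 5. Define

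$$\psi\equiv B_h(x)^+\big(\widehat{\mathbb X}(\mathcal C)-\mathbb X(\mathcal C)\big),$$

and let $\psi_j$ and $\psi_{jik}$ be its entries of order zero and one for class $j$.

**Theorem 3 (estimation).** *Under the conditions of Theorem 1 there is a constant $c$ for which the following holds with probability at least $1-e^{-q}-N^c/\sqrt n$, jointly over the random measurements and the sample. The number of classes is estimated correctly and, after relabelling, all parameters have error at most $N^c(\nu+1/n)$. Moreover, for $i\in\mathcal C$,*

$$|\hat\pi_j-\pi_j-\psi_j|+\big|b_{ik}^\top(\tilde x_{ij}-x_{ij})-\psi_{jik}/\pi_j\big|\le N^c(\nu+1/n)^2.$$

*Under the conditions of Theorem 2 the same holds with $3e^{-q}$ in place of $e^{-q}$.*

The leading term is linear in the cell frequencies. As $n\to\infty$, $\sqrt n\,\psi$ is asymptotically normal with mean zero and variance $B_h(x)^+\Omega\,(B_h(x)^+)^\top$, where $\Omega$ is the multinomial covariance matrix of the core.

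## 4. Finite-mixture models

### 4.1. Binary measurements

Fix $\sigma_0\in(0,1/2]$. Suppose that the success probability of measurement $i$ in class $j$ is an arbitrary number in $[\sigma_0,1-\sigma_0]$ plus an independent uniform draw from $[-\sigma_0,\sigma_0]$. This model is $K$-smoothed with $K=1/(2\sigma_0)$, so Theorems 2 and 3 give the following.

**Corollary 1 (number of measurements).** *Fix $\sigma_0$, $C$ and $\varepsilon>0$. There are constants $q_*$ and $q_0$ with the following property. Let $\pi_j\ge e^{-Cq}$, and suppose that $q_*$ given measurements have known unperturbed probabilities that are common to all classes. If*

$$q\ge\max\{q_0,\ (1+\varepsilon)\log_2p\},$$

*then the parameters can be estimated to accuracy $\zeta$, with probability at least $1-4e^{-q}$, in time and sample size polynomial in $2^q$ and $1/\zeta$.*

By (2.3), the joint spectral decomposition and the Lovitz–Petrov condition both require $q\ge2\log_2p+1$.

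### 4.2. Further measurements

Let $y$ be an additional outcome, discrete or continuous, that is independent of the core within each class. For a bounded function $\phi$, collect the expectations of $\phi(y)$ times the indicator of each cell of the core. The resulting vector is $B_0(x)\operatorname{diag}(\pi)$ times the vector of class means of $\phi(y)$. Because $B_0(x)$ has rank $p$, we obtain the following.

**Corollary 2 (component distributions).** *On the event in Theorem 1, the distribution of $y$ in every class is identified. No rank condition on these distributions is needed.*

## APPENDIX

Throughout, $q$ is large enough that the constants and fixed powers of $q$ that arise are below $\theta^{1/10}$. The letter $c$ denotes positive constants that may change from line to line. We write $\sigma\equiv e^{-Cq}$ and $\bar y_j\equiv y_j/\|y_j\|$. Assumption 1 implies that $B_r(x)$ has at most $N$ columns, so $p\le\kappa^q$.

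**Lemma A.1.** *Let $u$ and $u'$ be collections of probability vectors on $\mathcal L$. Then $0\le\bar u^\top\bar u'\le\exp\{-d(u,u')^2/(8\kappa)\}$. If $\|u_l-u_l'\|\le\rho$ for all $l$, then $\bar u^\top\bar u'\ge\theta^{-1}$.*

*Proof.* Let $w$ and $w'$ be $u_l$ and $u_l'$ scaled to unit norm. Then $u_l=w/\mathbf 1^\top w$ with $\mathbf 1^\top w\ge1$, and likewise for $u'_l$. Hence $\|u_l-u_l'\|\le(1+\sqrt\kappa)\|w-w'\|$, which gives $1-w^\top w'\ge\|u_l-u_l'\|^2/(8\kappa)$.

If $\|u_l-u'_l\|\le\rho$, the sine of the angle between $w$ and $w'$ is at most $\sqrt\kappa\rho$. So $w^\top w'\ge(1-\kappa\rho^2)^{1/2}\ge e^{-\beta}$. Multiplying over $l$ gives both claims. □

By Assumption 2, at most one class lies at $d$-distance less than $\frac12\sqrt{\tau q}$ from a given $u$. Call it $j(u)$ when it exists. With $\chi\equiv\theta^{-30}$, Lemma A.1 gives

$$\bar y_j^\top\bar y_k\le\chi\quad(j\ne k),\qquad \bar u^\top\bar y_k\le\chi\quad(k\ne j(u)). \tag{A.1}$$

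**Lemma A.2.** *Let Assumption 1 hold, and let $x'_{ij}$ be probability vectors with $\|x'_{ij}-x_{ij}\|\le\theta^{-2}$. Then $\sigma_{\min}(B_{h+1}(x'))\ge\sigma/4$. The same bound holds for $B_h(x')$ formed over $\mathcal C\setminus\{i\}$, for any $i\in\mathcal C$.*

*Proof.* Expand each column of $G_{h+1}(x_j')$ around $x_j$ as in (2.2), and keep the terms of order at most $r$. This gives $G_{h+1}(x_j')=G_r(x_j)U_j+E_j$.

A discarded term contains at least $h+1$ differences $x'_{ij}-x_{ij}$. Each column of $E_j$ therefore has norm at most $2(q\theta^{-2})^{h+1}\le\theta^{-h}$. The rows of $U_j$ of order at most $h+1$ form the identity plus a matrix with entries bounded by $\theta^{-2}$ and dimension $O(q^{h+1})$. Hence $\sigma_{\min}(U_j)\ge1/2$, and

$$\sigma_{\min}(B_{h+1}(x'))\ge\sigma/2-\sqrt N\theta^{-h}\ge\sigma/4,$$

because $\theta^h\ge e^{4C_1q}$.

For the second claim, take the outer product of each column with $b_{i1}$. This is an isometry, and it produces a submatrix of $B_{h+1}(x')$. □

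**Proof of Lemma 1.** We allow the input to be $\widehat{\mathbb X}$, and show that the conclusion holds outside an event of the stated probability whenever $\nu\le\theta^{-h}$. The lemma is the case $\nu=0$. Let $\mathcal S$ be the set of the $\ell$ missing classes, and fix $i\in\mathcal C$.

*(a) Removing small errors.* For $j\in\mathcal S$ choose a grid point $g_j$ and $\mathbf x_j'\in T_{g_j}$ with $\|\mathbf x_j'-\mathbf x_j\|\le\theta^{-h}$. Put

$$v_j\equiv\pi_j\|y_j\|P\mathbf x_j',\qquad V\equiv(v_j)_{j\in\mathcal S},\qquad H\equiv VV^\top.$$

Apply Lemma A.2 with the estimates for the listed classes and the true values for the others. It shows that $\sigma_{\min}((P\mathbf x_j)_{j\in\mathcal S})\ge\sigma/4$. Since $\sqrt p\,\theta^{-h}\le\sigma/8$ and $\|y_j\|\ge\kappa^{-q/2}$,

$$\sigma_{\min}(V)\ge e^{-C_1q}. \tag{A.2}$$

For each group define

$$Y^\circ\equiv\sum_{j\in\mathcal S}v_j(\xi_j\otimes\bar y_j)^\top,\qquad Z^\circ(u)\equiv\sum_{j\in\mathcal S}(\bar u^\top\bar y_j)\,v_j(\xi_j\otimes x_{ij})^\top.$$

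Then $\|Y^\circ\|\le2$. The contractions use vectors with entries in $[-1,1]$, so sampling error changes $Y$ and $Z(u)$ by at most $\nu$. For a listed class, (2.2) gives $\|P\mathbf x_j\|\le\theta^{-h}$. Hence

$$\|PY-Y^\circ\|\le\theta^{-R-10},\qquad\|PZ(u)-Z^\circ(u)\|\le\theta^{-R-10}. \tag{A.3}$$

Also $\Sigma_t\succeq\theta^{-t}\mathrm I$ by construction.

*(b) The random events.* Consider round $t\in\{0,\dots,R\}$, where $t=R$ refers to Step 3. Put $w_j\equiv\Sigma_t^{-1/2}v_j$, which lies in $W_tT_{g_j}$. Put also $\omega_j\equiv\|\xi_j\|^2\le1$ and $a(f)\equiv(f^\top w_j)_{j\in\mathcal S}$.

The matrices $P$ and $\Sigma_t$ are computed from subarrays in which the current group has been summed out. The joint law of these subarrays, exact or sampled, does not depend on the parameters of that group. Given the past, the entries of the $\xi_j$ therefore remain independent with mean zero. The spaces $\mathcal A_g\equiv\{a(f):f\in W_tT_g\}$ are then fixed, and have dimension at most $\theta$. We claim that, with high probability, for all $j$, $g$, $u$ and $a\in\mathcal A_g$,

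$$\omega_j\ge\theta^{-1}, \tag{A.4}$$

$$\Big|\sum_{j\ne k}a_ja_k(\xi_j^\top\xi_k)(\bar y_j^\top\bar y_k)\Big|\le\theta^2\chi\|a\|^2, \tag{A.5}$$

$$\Big\|\sum_{k\ne j(u)}a_k(\bar u^\top\bar y_k)\,\xi_kx_{ik}^\top\Big\|\le\theta^2\chi\|a\|. \tag{A.6}$$

By the density bound, (A.4) fails for a given $j$ with probability at most $(2K\sqrt{m/\theta})^m\le\theta^{-m/3}\le\kappa^{-q}e^{-2q}$.

For (A.5) we use the Hanson–Wright inequality (Rudelson and Vershynin [2013]) in the following form. If $\xi$ has independent mean-zero entries in $[-1,1]$ and $A$ has zero diagonal, then $\Pr(|\xi^\top A\xi|>\theta\|A\|)\le2e^{-c\theta}$ for $\theta\geq1$. Apply it to the bilinear version of the sum in (A.5), at each pair of vectors from an orthonormal basis of $\mathcal A_g$. By (A.1) the coefficient matrix has norm at most $\chi$. If all these sums are at most $\theta\chi$ in absolute value, then (A.5) follows from $\dim\mathcal A_g\le\theta$.

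For (A.6), apply Hoeffding's inequality to each of the $m\kappa_i$ entries at each basis vector. An entry exceeds $\theta\chi$ in absolute value with probability at most $2e^{-\theta^2/2}$, and $\sqrt{m\kappa\theta}\le\theta$.

There are $e^{O(q)}$ choices of $i$, $t$, $g$, $u$ and basis vectors. The total failure probability in a stage is thus at most $(R+1)e^{-2q}+e^{O(q)-c\theta}\le e^{-q}/s$. From now on we assume (A.4)–(A.6).

Let $H_t\equiv\sum_{j\in\mathcal S}\omega_jv_jv_j^\top$, so that $\theta^{-1}H\preceq H_t\preceq H$. Let

$$E\equiv\Sigma_t^{-1/2}H_t\Sigma_t^{-1/2},\qquad S\equiv\Sigma_t^{-1/2}Y^\circ Y^{\circ\top}\Sigma_t^{-1/2},\qquad\eta\equiv\theta^{-20}.$$

The sum in (A.5) equals $f^\top(S-E)f$ when $a=a(f)$. Together with (A.4), this gives

$$|f^\top(S-E)f|\le\eta\,f^\top Ef\qquad\text{for all }f\in\textstyle\bigcup_gW_tT_g. \tag{A.7}$$

*(c) Whitening.* In this part and the next, let $\ell\ge1$. We show by induction that

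$$\|\Sigma_t^{-1/2}H\Sigma_t^{-1/2}\|\le2\theta\sqrt\ell. \tag{A.8}$$

This holds at $t=0$ because $\operatorname{tr}H\le2$. Suppose that it holds at some $t<R$, so that $\|E\|\le2\theta\sqrt\ell$.

We have $E\in\mathcal K_t$, and (A.7) gives $|\langle A,S-E\rangle|\le\eta\langle A,E\rangle$ for every $A\in\mathcal K_t$. Let $M^\circ$ be the projection of $S$ onto this closed convex cone. Then

$$\|M^\circ-E\|^2\le\langle M^\circ-E,S-E\rangle\le\eta\langle M^\circ+E,E\rangle\le\eta\big(2\|E\|^2+\|M^\circ-E\|\,\|E\|\big).$$

Hence $\|M^\circ-E\|\le2\sqrt\eta\,\|E\|$. By (A.3), $S$ is within $5\theta^{-10}$ of $W_tYY^\top W_t^\top$. Projection is nonexpansive, so $\Delta\equiv M_t-E$ satisfies

$$\|\Delta\|\le4\theta^{-9}\sqrt\ell+6\theta^{-10}\le\theta^{-8}\sqrt\ell. \tag{A.9}$$

Let $\Gamma\equiv(M_t+\theta^{-1}\mathrm I)^{-1/2}$. The matrix $\Gamma E\Gamma=\Gamma M_t\Gamma-\Gamma\Delta\Gamma$ has rank at most $\ell$, and $0\preceq\Gamma M_t\Gamma\preceq\mathrm I$. Restricting both terms to the range of $\Gamma E\Gamma$ gives

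$$\|\Gamma E\Gamma\|\le\sqrt\ell+\theta\|\Delta\|\le2\sqrt\ell.$$

This matrix has the same eigenvalues as $\Sigma_{t+1}^{-1/2}H_t\Sigma_{t+1}^{-1/2}$. Since $H\preceq\theta H_t$, (A.8) holds at $t+1$.

We also need an upper bound on $\Sigma_R$. By (A.9), at most $\theta^{-14}\ell$ eigenvalues of $\Delta$ exceed $\theta^{-1}$. Therefore

$$\Sigma_{t+1}=H_t+\theta^{-1}\Sigma_t+\Sigma_t^{1/2}\Delta\Sigma_t^{1/2}\preceq H+2\theta^{-1}\Sigma_t+L_t,$$

where $L_t\succeq0$ has rank at most $\theta^{-14}\ell$. Iterate this inequality and use $(2/\theta)^R\le\theta^{-R/2}\le e^{-2C_1q}$. The result is

$$\Sigma_R\preceq2H+e^{-2C_1q}\,\mathrm I+L,\qquad\operatorname{rank}L\le\ell/\theta. \tag{A.10}$$

*(d) Most classes stand out.* From here on $t=R$. For $\lambda\in\mathbb R^\ell$ put $\phi(\lambda)\equiv V(V^\top V)^{-1}\lambda$. Let $\Pi$ be the orthogonal projector onto $\{\lambda:L\phi(\lambda)=0\}$. This space has codimension at most $\ell/\theta$, so $\Pi_{jj}\ge1/2$ for all but $2\ell/\theta$ classes.

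For such a class take $\lambda$ to be the $j$th column of $\Pi$. Then $\|\lambda\|^2=\phi^\top v_j=\Pi_{jj}$. By (A.2) and (A.10), $\phi^\top\Sigma_R\phi\le3\Pi_{jj}$. The Cauchy–Schwarz inequality gives $\|w_j\|^2\ge\Pi_{jj}/3\ge1/6$.

Next, (A.8) says that $\sum_{j,k}(w_j^\top w_k)^2\le4\theta^2\ell$. It follows that all but $3\ell/\theta$ classes in $\mathcal S$ satisfy

$$\|w_j\|^2\ge1/6,\qquad\sum_{k\in\mathcal S}(w_j^\top w_k)^2\le4\theta^3. \tag{A.11}$$

*(e) Every record is correct.* Take $f\in W_RT_g$ with $\|f\|\le1$, and let $a=a(f)$. By (A.3) and (A.6), the matrix $z$ formed from $f$ and $u$ satisfies

$$\big\|z-a_j(\bar u^\top\bar y_j)\,\xi_jx_{ij}^\top\big\|\le\theta^2\chi\|a\|+\theta^{-10},\qquad j=j(u). \tag{A.12}$$

The subtracted term is absent if $j(u)$ does not exist or is not in $\mathcal S$.

Let $f$ be a basis vector in Step 3. Then $\|f\|\le1$ and $\|f^\top W_RY\|\le1$. By (A.3), (A.7) and (A.4), $\|a\|^2\le2\theta$. The right-hand side of (A.12) is thus at most $2\theta^{-10}$.

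Suppose that $\|z\|\ge\theta^{-4}$. Then $j=j(u)$ exists and lies in $\mathcal S$, and $z$ is within $2\theta^{-10}$ of $\upsilon x_{ij}^\top$, where $\upsilon\equiv a_j(\bar u^\top\bar y_j)\xi_j$ has norm at least $\theta^{-4}/2$. Because $x_{ij}^\top\mathbf 1=1$, we have $z\mathbf 1=\upsilon+O(\theta^{-10})\neq 0$. Hence

$$z^\top z\mathbf 1/\|z\mathbf 1\|^2=x_{ij}+O(\theta^{-6}).$$

A record is made, and its vector is within $\theta^{-2}$ of $x_{ij}$. The bounds on $\|\upsilon\|$ and $\|a\|$ also give $\bar u^\top\bar y_j\ge\theta^{-5}$. By Lemma A.1, $u$ lies within distance $\sqrt{40\kappa\beta q}=\frac15\sqrt{\tau q}$ of class $j$.

*(f) Every class that satisfies (A.11) is recorded.* Take $f=w_j/\|w_j\|\in W_RT_{g_j}$. Then $a_j\ge6^{-1/2}$ and $\|a\|^2\le24\theta^3$. Choose $u$ within $\rho$ of class $j$ in every direction of $\mathcal L$. Then $j(u)=j$ and $\bar u^\top\bar y_j\ge\theta^{-1}$. By (A.4) and (A.12), $\|z\|\ge c\,\theta^{-3/2}$.

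By (A.3) and (A.7), $f$ has length at most $10\theta^{3/2}$ in the norm of Step 3. The basis has at most $\theta$ elements, so the absolute coordinates of $f$ sum to at most $10\theta^2$. Since $z$ is linear in $f$, some basis vector has $\|z\|\ge c\,\theta^{-7/2}\ge\theta^{-4}$. By part (e) it produces a record for class $j$.

*(g) Matching.* Records of the same class are within $\frac25\sqrt{\tau q}$ of each other. Records of different classes are at least $\frac35\sqrt{\tau q}$ apart. Step 4 therefore sorts the records exactly by class, and it adds only classes from $\mathcal S$. A class remains missing only if it violates (A.11) for some $i\in\mathcal C$. There are at most $3q\ell/\theta\le\ell\theta^{-1/2}$ such classes. □

**Proof of Theorem 1.** We again allow any $\nu\le\theta^{-h}$. By Lemma 1, outside an event of probability $e^{-q}$, at most $\kappa^q\theta^{-s/2}<1$ classes are missing after $s$ stages. The list then has exactly $p$ entries, with errors at most $\theta^{-2}$.

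Consider one regression in Step 5, and let $\delta\le\theta^{-2}$ be the largest current error. By (2.2), $\mathbb X(\mathcal C)$ is within $2(q\delta)^{h+1}$ of $B_h(\hat x)\lambda$. Here $\lambda$ has entries $\pi_j$ of order zero and $\pi_jb_{ik}^\top(x_{ij}-\hat x_{ij})$ of order one. By Lemma A.2, the regression coefficients satisfy

$$\|\hat\lambda-\lambda\|\le4\sigma^{-1}\big(2q\delta\,\theta^{-h}+\nu\big).$$

This is less than $\min_j\pi_j/2$. The error of $\tilde x_{ij}$ is therefore at most $c\,e^{Cq}\|\hat\lambda-\lambda\|$, and projection onto the simplex does not increase it. Since $\theta^h\ge e^{8Cq}\theta^{11}$, the new error $\delta'$ satisfies

$$\delta'\le\delta/2+e^{3Cq}\nu\le\theta^{-2}. \tag{A.13}$$

When $\nu=0$, the core parameters and $\pi$ thus converge geometrically. By Lemma A.2, the least-squares solution of (2.5) magnifies their errors, and $\nu$, by at most $N^c$. Accuracy $\zeta$ is reached after $O(q+\log(1/\zeta))$ regressions.

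It remains to count operations. There are $e^{O(q)}$ grid points, and all matrices have size $e^{O(q)}$. In orthonormal bases of the spaces $W_tT_g$, the projection in Step 2 is a least-squares problem over $e^{O(q)}$ positive-semidefinite blocks. Its solution has trace at most $\sqrt N\,\|W_tYY^\top W_t^\top\|=e^{O(q)}$. A gap of $\theta^{-20}$ in the objective gives the required tolerance, and projected gradient descent attains this gap in $e^{O(q)}$ iterations. The other steps are linear algebra and comparisons. □

**Proof of Proposition 1.** Let $x$ have density at most $K$ on a simplex, and let $\phi_0$ be the zero-sum part of a vector $\phi$. Bounding the volume of a slab gives

$$\Pr(|\phi^\top x|<t\|\phi_0\|)\le ct,\qquad\Pr(|\phi^\top x|<t\|\phi\|)\le ct, \tag{A.14}$$

where $c$ depends only on $\kappa$ and $K$. The second bound follows from the first unless $\|\phi_0\|/\|\phi\|$ is small. In that case $|\phi^\top x|/\|\phi\|$ is bounded away from zero.

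(i) By (A.14), $\Pr(\|x_{ij}-x_{ik}\|\le t)\le ct$ for $j\ne k$, independently across $i$. If the pair $j,k$ violates Assumption 2, then $\|x_{ij}-x_{ik}\|^2\le2\tau/\varepsilon'$ for at least half of the $i\in\mathcal L$. This has probability at most $2^{|\mathcal L|}(c\sqrt{2\tau/\varepsilon'})^{|\mathcal L|/2}$. For small $\tau$ the bound is below $\kappa^{-2q}e^{-q}$, and a union bound over pairs gives the claim.

(ii) As in Bhaskara, Charikar, Moitra and Vijayaraghavan [2014], we bound the distance of one block from the span of the others. Fix a class, write $x=(x_i)_{i\in\mathcal C}$ for its parameters, and condition on all other classes. Let $\mathcal W$ be the span of their columns in $B_r$. Let $D_r=O(q^r)$ be the number of columns of $G_r(x)$, and put $k_0\equiv\lceil2(3+\log\kappa)/\alpha\rceil$.

*Test arrays.* For each $A\subset\mathcal C$ with $|A|\le r+k_0$, choose a unit array $F_A$ on the directions $\mathcal C\setminus A$ such that $F_A\otimes F'\perp\mathcal W$ for every array $F'$ on $A$. This imposes at most $pD_rN_A$ linear conditions on $N_{\mathcal C}/N_A$ unknowns, so it is possible for large $q$. Put

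$$f_A\equiv\Big\langle F_A,\bigotimes_{i\notin A}x_i\Big\rangle.$$

We index columns by sets $\gamma$ of pairs $(i,k)$ with distinct $i$. When $\gamma$ avoids the directions in $A$, let $\partial_\gamma f_A$ be the same inner product with $x_i$ replaced by $b_{ik}$ for each $(i,k)\in\gamma$.

*The values $f_A$ are not too small.* For any nonzero matrix $\Phi$ with $\kappa_i$ columns, (A.14) applied to its leading right singular vector gives $\mathbb E\|\Phi x_i\|^{-1/2}\le c\|\Phi\|^{-1/2}$. Contracting one direction at a time gives $\mathbb E|f_A|^{-1/2}\le c^q$. By Markov's inequality there is a $C_0'$, depending only on $\kappa$ and $K$, such that

$$|f_A|\ge e^{-C_0'q}\quad\text{for all }A, \tag{A.15}$$

outside an event of probability $\kappa^{-q}e^{-2q}$.

*Some $f_A$ have moderate derivatives.* Say that $A$ *fails through* $i\notin A$ if

$$|\partial_{\gamma\cup\{(i,k)\}}f_A|>e^{\alpha q}\,|\partial_\gamma f_A|$$

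for some $k$ and some $\gamma$ that avoids $A\cup\{i\}$ and has $|\gamma|<r$. Given all factors other than $x_i$, the two derivatives have the form $\phi^\top b_{ik}$ and $\phi^\top x_i$. By (A.14), the conditional probability that $A$ fails through $i$ is at most $cD_re^{-\alpha q}$. Call $A$ *regular* if it fails through no direction. In that case

$$|\partial_\gamma f_A|\le e^{\alpha q|\gamma|}\,|f_A|\qquad(|\gamma|\le r). \tag{A.16}$$

Let $|I|\le r$, and suppose that $I$ has no regular superset of size at most $r+k_0$. Then there are distinct directions $i_1,\dots,i_{k_0}$ such that, for every $l$, the set $I\cup\{i_1,\dots,i_{l-1}\}$ fails through $i_l$. The $l$th of these events does not involve $x_{i_1},\dots,x_{i_{l-1}}$. We may therefore integrate out $x_{i_1},x_{i_2},\dots$ in turn. Summing over sequences bounds the probability by

$$(cqD_re^{-\alpha q})^{k_0}\le\kappa^{-q}e^{-3q}.$$

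Outside an event of probability $\kappa^{-q}e^{-2q}$, every $I$ with $|I|\le r$ thus has a regular superset.

*The distance to $\mathcal W$.* Take $\lambda\ne0$ and put $w\equiv2D_re^{\alpha q}$. Let $\gamma^*$ maximize $|\lambda_\gamma|w^{|\gamma|}$. Then $|\lambda_{\gamma^*}|\ge w^{-r}\|\lambda\|/\sqrt{D_r}$. Let $I$ be the set of directions in $\gamma^*$, and let $A\supset I$ be regular.

Let $F$ be the outer product of $F_A$ with $b_{ik}-(b_{ik}^\top x_i)\mathbf 1$ for each $(i,k)\in\gamma^*$, and with $\mathbf 1$ for each direction in $A\setminus I$. Then $F\perp\mathcal W$ and $\|F\|=O(1)$. The inner product of $F$ with column $\gamma$ of $G_r(x)$ is $\partial_{\gamma\setminus\gamma^*}f_A$ if $\gamma\supset\gamma^*$ and $\gamma\setminus\gamma^*$ avoids $A$. It is zero otherwise. By (A.16) and the choice of $\gamma^*$,

$$|\langle F,G_r(x)\lambda\rangle|\ge|\lambda_{\gamma^*}|\,|f_A|\,\big(1-D_re^{\alpha q}/w\big)=\tfrac12|\lambda_{\gamma^*}|\,|f_A|.$$

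With (A.15), the distance from $G_r(x)\lambda$ to $\mathcal W$ is at least $e^{-(C_0'+1+\alpha r)q}\|\lambda\|$ for large $q$.

This holds for all $p\le\kappa^q$ classes with probability at least $1-e^{-q}$. A unit coefficient vector for $B_r$ has a block of norm at least $p^{-1/2}$. The claim follows with $C_0=C_0'+1+\log\kappa$. □

**Proof of Theorem 2.** Put $\varepsilon'\equiv\varepsilon\log2/(2\log\kappa)$ and take $\tau$ from Proposition 1(i). This fixes the constant $c_1$ introduced after (2.4). Put $\alpha\equiv1/(2c_1)$ and $C'\equiv\max\{1,C,2C_0\}$. Define $r$ and $q_*$ by (2.4), with $C'$ in place of $C$. Then $r\le c_1C'$, so $C_0+\alpha r\le C'$.

Let $\mathcal R$ consist of the $q_*$ given measurements, let $\mathcal L$ consist of any $\lceil\varepsilon'q\rceil$ others, and let $\mathcal C$ be the rest. Because $\kappa^{\varepsilon'q}\le N^{\varepsilon/2}$, for large $q$ we have

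$$N_{\mathcal C}/p\ge N^{\varepsilon/2}\kappa^{-q_*-1}\ge q^{r+1}.$$

By Proposition 1, Assumptions 1 and 2 hold with constants $C'$ and $\tau$, with probability at least $1-2e^{-q}$. Given the measurements outside $\mathcal R$, Assumption 3 holds with density bound $\kappa K$. Theorem 1 now applies. □

**Proof of Theorem 3.** By Markov's inequality, $\Pr(\nu>\theta^{-h})\le\theta^h\sqrt{N/n}\le N^c/\sqrt n$. When $\nu\le\theta^{-h}$, the proof of Theorem 1 applies. By (A.13), the last regression starts from an error $\delta\le1/n+2e^{3Cq}\nu$. This gives the first claim.

In that regression,

$$\hat\lambda-\lambda=B_h(\hat x)^+\big(\widehat{\mathbb X}(\mathcal C)-\mathbb X(\mathcal C)\big)+O(N^c\delta^2).$$

We have $\|B_h(\hat x)-B_h(x)\|\le\sqrt Nq\delta$, and both matrices have smallest singular value at least $\sigma/4$. Their pseudoinverses therefore differ by at most $N^c\delta$. Hence $\hat\lambda-\lambda=\psi+O(N^c(\nu+1/n)^2)$, which is the expansion of $\hat\pi_j$. Finally,

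$$b_{ik}^\top(\tilde x_{ij}-x_{ij})=\frac{\hat\lambda_{jik}-\lambda_{jik}}{\hat\pi_j}-\frac{\lambda_{jik}}{\pi_j}\cdot\frac{\hat\pi_j-\pi_j}{\hat\pi_j},$$

where $|\lambda_{jik}|/\pi_j\le\delta$ and $\hat\pi_j\ge\pi_j/2$. This gives the expansion of $\tilde x_{ij}$. The last claim follows on conditioning as in the proof of Theorem 2. □

## REFERENCES

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* **37** 3099–3132.

Bhargava, V., Schulman, L. J. and Sivan, S. (2026). An algorithmic proof of Kruskal's tensor decomposition theorem. *Proceedings of ICALP 2026*.

Bhaskara, A., Charikar, M., Moitra, A. and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. *Proceedings of STOC 2014*.

Bonhomme, S., Jochmans, K. and Robin, J.-M. (2014). Nonparametric spectral-based estimation of latent structures. cemmap working paper CWP18/14.

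Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. *Proceedings of the IEEE* **57** 1408–1418.

Ekanadham, C., Tranchina, D. and Simoncelli, E. P. (2011). Recovery of sparse translation-invariant signals with continuous basis pursuit. *IEEE Transactions on Signal Processing* **59** 4735–4744.

Jha, A. V., Mazzali, D. and Xu, J. (2026). Tensor decomposition beyond the spectral threshold. arXiv:2612.07768.

Johnston, N., Lovitz, B. and Vijayaraghavan, A. (2023). Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond. *Proceedings of FOCS 2023*.

Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. *Proceedings of COLT 2019*.

Kivva, B. and Potechin, A. (2020). Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416.

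Kothari, P. K., Moitra, A. and Wein, A. S. (2025). Overcomplete tensor decomposition via Koszul–Young flattenings. arXiv:2411.14344.

Krahmer, F. and Ward, R. (2011). New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM Journal on Mathematical Analysis* **43** 1269–1281.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications* **18** 95–138.

Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma* **11**. Theorem numbers refer to arXiv:2103.15633.

Massarenti, A. and Mella, M. (2024). Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18** no. 82.

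Sivan, S. (2026). Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693.

Stoica, P., Babu, P. and Li, J. (2011). SPICE: A sparse covariance-based estimation method for array processing. *IEEE Transactions on Signal Processing* **59** 629–638.

Wein, A. S. (2023). Average-case complexity of tensor decomposition for low-degree polynomials. *Proceedings of STOC 2023*.

Wipf, D. P. and Rao, B. D. (2007). An empirical Bayesian strategy for solving the simultaneous sparse approximation problem. *IEEE Transactions on Signal Processing* **55** 3704–3716.
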